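# Discovering Causal Abstractions from Fewer Samples than Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A factor structural causal model comes with a causal abstraction, namely the model induced on its latent factors. Existing guarantees reach this abstraction by identifying the low-level graph and then factorizing it. We ask whether it can be learned from samples too few to reveal the low-level model. For linear Gaussian models with $n$ variables and a fixed number of factors, each spread over many variables, we determine the minimax sample size up to constants. (1) If no variable feeds two factors, the high-level graph requires $\Theta(n^{3/4})$ observations, although at that size the parents of a factor cannot be guessed appreciably better than by chance. (2) If factors may share parents and only have anchors, it requires $\Theta(n)$ observations. (3) With adaptive interventions that randomize $s$ variables per sample, these rates become $\min\{n^{3/4},n^2/s^2\}$ and $\min\{n,n^2/s^2\}$. All upper bounds are attained in polynomial time.

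## 1 Introduction

A neuroscientist who records thousands of neurons may only want to know which of a few populations drives which. Causal abstractions make such a description precise: a small high-level model reproduces the effects of interventions on a large low-level one (Rubenstein et al., 2017; Beckers and Halpern, 2019).

Saulus, Lacoste-Julien and Sridhar (2026) show how to obtain an abstraction without supervision when the variables interact through a few latent factors. They identify the low-level graph, and then read the factors from its adjacency matrix. The second step does not need the variables to be partitioned among the factors, as they are in a *constructive* abstraction. It is enough that each factor has some private variables, called *anchors*.

This route passes through the detailed model that an abstraction is meant to spare us. With unlimited data, the detour costs nothing. With fewer samples than variables, it raises a question: *can we learn the abstraction without learning the model it abstracts?*

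One might try to estimate the values of the factors and run causal discovery on them. In a linear Gaussian system this fails already for two factors, because their joint law does not say which is the cause. The direction is recorded in how the factors depend on the low-level variables, and each such dependence is too weak to be detected alone.

We show that these weak dependences can be pooled. For constructive abstractions, $n^{3/4}$ samples suffice, and no method does better. Under the anchor assumption alone the saving disappears, even when a constant fraction of the variables are anchors. The two assumptions thus give the same identifiability guarantee at polynomially different sample sizes. We also find how many variables an experiment must randomize before it improves on observation: about $n^{5/8}$ in the first case and $n^{1/2}$ in the second.

## 2 Related work

Factor graphs for causal discovery are due to Lopez et al. (2022). Their identifiability is studied by Saulus et al. (2026) and Gu et al. (2026), at the population level. Squires et al. (2022) learn a closely related model using rank constraints and conditioning on earlier clusters. Our clustering step and our $O(n)$ upper bound use those ideas, as well as the tetrad tests of Silva et al. (2006). Conditioning on a cluster needs more samples than the cluster has variables, so it cannot give sublinear rates.

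Other methods start from different information. Massidda et al. (2026) are given the low-level graph and part of the abstraction. Lee et al. (2026) give finite-sample guarantees from several interventional environments. Zscheischler et al. (2011) orient a relation between two observed vectors with fewer samples than dimensions, assuming that the mechanism is generically oriented. Our guarantees hold uniformly over the weights.

Fourth moments of many small effects have been used to find causal directions in genetics (O'Connor and Price, 2018). Mo and Zhao (2026) cast this as independent component analysis across genetic variants. Our estimator rests on the same principle, and on the identifiability argument for linear non-Gaussian models (Shimizu et al., 2006). The asymptotics of Mo and Zhao keep each variant's estimation noise bounded relative to its effect, which here would mean at least of order $n$ samples.

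Some functionals of a regression are known to be estimable with sublinear samples (Kong and Valiant, 2018). The closest result is by Fan et al. (2026), for noisy regression with $p$ random coefficients. They estimate the $k$-th moment of the coefficients from $p^{1-c(k)}$ samples, with an exponent they note is not tight. They also obtain $p^{2/3}$ for the third moment under Gaussian design, and show that the whole distribution needs $p^{1-o(1)}$.

Lower bounds by moment matching are classical (Lepski et al., 1999). Ours must reach the exact exponent although the factors are *noiseless* functions of observed variables. Its main tool, Lemma 5, is a conditional central limit theorem for random projections in the spirit of Reeves (2017), proved in total variation and without added noise.

## 3 Background notions

**Definition 1 (Linear Gaussian f-SCM).** A linear Gaussian factor structural causal model (f-SCM) has observed variables $x\in\mathbb R^n$ and latent factors $z\in\mathbb R^m$ satisfying
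$$x=Rz+\varepsilon,\qquad z=Q^\top x,\qquad \varepsilon\sim\mathcal N(0,\Omega),\quad \Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2).$$
The parents of $Z_k$ are $\mathrm{Pa}_k=\{j:Q_{jk}\ne0\}$ and its children are $\mathrm{Ch}_k=\{j:R_{jk}\neq0\}$. The resulting bipartite graph $G$ must be acyclic.

A variable without a parent is a *source*. We write $q_k$ for the $k$-th column of $Q$. Paths of length two in $G$ define the low-level graph $G_L$ on the variables and the high-level graph $G_H$ on the factors. Eliminating $x$ gives the high-level model
$$z=Bz+Q^\top\varepsilon,\qquad B=Q^\top R,$$
whose matrix of total effects is $F=(I-B)^{-1}$. By Theorem 1 of Saulus et al. (2026), this model is a causal abstraction of the low-level one, with state map $\tau(x)=Q^\top x$.

**Definition 2 (Anchors).** A variable is an *in-anchor* of $Z_k$ if $Z_k$ is its only child, and an *out-anchor* of $Z_k$ if $Z_k$ is its only parent.

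## 4 Towards a sample complexity of abstraction discovery

We fix $m\ge2$ and a constant $K$, and let $n$ grow.

**Assumption 1 (Many children).** The sets $\mathrm{Ch}_k$ are disjoint and have at least $n/K$ elements each. Every $\sigma_j$ and every nonzero $|R_{jk}|$ lies in $[1/K,K]$.

**Assumption 2 (Diffuse parents).** For every $k$,
$$\sum_jQ_{jk}^4\le \frac Kn,\qquad \sum_{j\text{ in-anchor of }Z_k}Q_{jk}^2\ge\frac1K.$$

**Assumption 3 (Strong edges).** For every edge $Z_l\to Z_k$ of $G_H$, we have $|B_{kl}|\in[1/K,K]$.

In words, each factor has variance of order one, is not dominated by a few parents, and affects many variables. We call these models *anchored* and denote their class by $\mathcal A_n$. Those in which the sets $\mathrm{Pa}_k$ are also disjoint are *constructive*, and form the class $\mathcal C_n$.

**Definition 3 (Sample complexity).** A learner knows $m$ and $K$, and draws $N$ samples of $x$. Before each sample it may choose, based on the past, at most $s$ variables whose mechanisms are replaced by independent $\mathcal N(0,1)$ draws. It succeeds if it outputs the sets $\mathrm{Ch}_k$ and the graph $G_H$, with each factor named by its set of children. For a class $\mathcal M$, let $N^*(\mathcal M,s)$ be the least $N$ for which some learner succeeds with probability at least $3/4$ on every model in $\mathcal M$.

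Observational data correspond to $s=0$. The synthetic experiments of Saulus et al. use interventions of this kind with $s\le3$.

**Example 1.** Take three blocks $A,D_1,D_2$ of $p$ variables with unit noise variances. Those in $A$ are sources, and $X_j=Z_l+\varepsilon_j$ for $j\in D_l$. Write $\bar x_D$ for the average over a block $D$. For vectors $t_1,t_2\in\mathbb R^A$ with disjoint supports, set
$$Z_1=2\,t_1^\top x_A,\qquad Z_2=\tfrac12\bar x_{D_1}+\sqrt3\,t_2^\top x_A .$$
The high-level graph is $Z_1\to Z_2$. For unit vectors $t_1,t_2$, the covariance of $z$ is $\left(\begin{smallmatrix}4&2\\2&4\end{smallmatrix}\right)$ up to $O(1/p)$, and this matrix is unchanged by exchanging the factors.

**Key idea.** Consider the vectors $g_j=\operatorname{Cov}(z,\varepsilon_j)\in\mathbb R^m$. In a constructive model, $g_j$ is a multiple of the column $f_k$ of $F$ when $j\in\mathrm{Pa}_k$. Hence
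$$T:=n\sum_jg_j^{\otimes4}=\sum_{k=1}^m\kappa_kf_k^{\otimes4},\qquad \kappa_k=n\sum_j\sigma_j^8Q_{jk}^4 . \tag{1}$$
Although the model is Gaussian, $T$ has the form of the fourth cumulant of a linear non-Gaussian model, and it determines $B$. Each $\sqrt n\,g_j$ can only be estimated with noise of variance $n/N$. An average of $n$ fourfold products then has noise of order $(n/N)^2/\sqrt n$, which becomes small at $N\approx n^{3/4}$.

## 5 Theoretical results

Throughout, $K$ exceeds a constant depending on $m$, $n$ is large enough, and $0\le s\le n/\log n$. We read $n^2/s^2$ as infinite when $s=0$. The constants $c,C>0$, and those hidden in $\asymp$ and $O(\cdot)$, depend only on $m$ and $K$. Full proofs are in Appendix A.

### 5.1 Constructive abstractions need $n^{3/4}$ samples

**Theorem 1 (Constructive rate).**
$$N^*(\mathcal C_n,s)\asymp\min\{n^{3/4},\ n^2/s^2\}.$$
The upper bound is attained in time polynomial in $n$.

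The same learner estimates $B$, up to a rescaling of the factors, to any fixed accuracy at the price of a constant factor in $N$.

For the lower bound, we split the block $A$ of Example 1 at random between the two factors. Below $n^{3/4}$ samples, two linear combinations with disjoint supports look like two combinations of all of $A$. The latter pair is invariant under rotations, and a rotation reverses the arrow.

### 5.2 The low-level model stays hidden

**Theorem 2 (Low-level lower bound).** There is a prior with mass $1-o(1)$ on $\mathcal C_n$, under which $B$ and the sets $\mathrm{Ch}_k$ are fixed, and a set $A$ of at least $cn$ variables with the following properties. For every learner with $N\le cn$ samples:

1. each $j\in A$ belongs to $\mathrm{Pa}_1$ with probability $1/2$, and the learner decides this correctly with probability at most $1/2+CN/n$;
2. every estimate $\hat q_1$ satisfies $\mathbb E|\hat q_1-q_1|^2\ge(1-CN/n)\,\mathbb E|q_1|^2$.

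The first item concerns the edges of $G_L$ from $A$ to $\mathrm{Ch}_1$. At the sample size where $G_H$ is recovered exactly, the advantage over a coin toss on each of them is $O(n^{-1/4})$. Any approach that needs to recover $G_L$ or $\tau$ first is therefore suboptimal by a factor of order at least $n^{1/4}$.

### 5.3 Anchors alone need $n$ samples

**Theorem 3 (Anchored rate).**
$$N^*(\mathcal A_n,s)\asymp\min\{n,\ n^2/s^2\}.$$
The upper bound is attained in time polynomial in $n$. The lower bound already holds for deciding whether $G_H$ has an edge.

**Example 2.** Keep the blocks $D_1,D_2$ of Example 1. Let $\alpha_1,\alpha_2,\alpha_3$ be linear combinations of three disjoint blocks of sources, and let $Z_1=\alpha_1+\alpha_2$. Compare
$$Z_2=\alpha_2+\alpha_3\qquad\text{with}\qquad Z_2=\bar x_{D_1}-\alpha_1+\alpha_3 .$$
Both models have anchors. In the first, the factors merely share parents. In the second, $Z_1$ causes $Z_2$ with coefficient one. The two expressions differ by the average noise in $D_1$, which can be absorbed into the unknown weights of $\alpha_3$ until $N$ is of order $n$.

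The lower bounds of Theorems 1 and 3 persist if the models must be faithful to $G_L$ (Appendix A.6). They therefore hold under all the assumptions that Saulus et al. use to identify the graph.

## 6 Practical implementation

The learner uses a bounded number of independent batches of $N$ samples. It runs Step 1 and then the cheapest applicable version of Step 2. Batches are observational except where stated.

**Step 1: children and proxies.** Let $\hat\Sigma$ be the sample second-moment matrix and $\delta=\sqrt{\log n/N}+n^{-1/4}$. Declare $j$ a source if $|\hat\Sigma_{ij}|\le\sqrt\delta$ for all $i\neq j$. Put two remaining variables $i,j$ in the same set if
$$|\hat\Sigma_{ia}\hat\Sigma_{ja'}-\hat\Sigma_{ia'}\hat\Sigma_{ja}|\le\sqrt\delta\qquad\text{for all }a,a'\notin\{i,j\}.$$
In each resulting set $\mathrm{Ch}_l$, pick two reference variables $a,a'$ and put $w_a=w_{a'}=0$. Define the other weights, and the proxy $y_l$ for $Z_l$, by
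$$\hat\sigma_j^2=\hat\Sigma_{jj}-\frac{\hat\Sigma_{ja}\hat\Sigma_{ja'}}{\hat\Sigma_{aa'}},\qquad w_j=\frac{\hat\Sigma_{ja}}{n\hat\sigma_j^2},\qquad y_l=\sum_{j\in\mathrm{Ch}_l}w_jx_j .$$

**Step 2a: fourth moments.** This step is for constructive models. For $j\in\mathrm{Ch}_l$, let $\hat g_j$ be the unbiased sample partial covariance of $y$ and $x_j$ given $y_l$. For a source, use the sample covariance. Compute these on four batches and set
$$\hat T=n\sum_j\hat g_j^{(1)}\otimes\hat g_j^{(2)}\otimes\hat g_j^{(3)}\otimes\hat g_j^{(4)}.$$
Fit $(B,\kappa)$ to $\hat T$ through (1) by minimum distance over a fixed finite grid, and threshold the entries of $B$.

**Step 2b: partial correlations.** Split the sum defining $y_k$ into two halves $y_k',y_k''$. For a set $S$ of factors, let $J(S)$ consist of the sources and the children of the factors in $S$. Say that $S$ *explains* $k$ if the sample partial correlation of $y_k',y_k''$ given $x_{J(S)}$ is below a small constant in absolute value.

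Starting from $S=\varnothing$, repeatedly find $k\notin S$ explained by $S$. Declare $l\in S$ a parent of $k$ if $S\setminus\{l\}$ does not explain $k$, and add $k$ to $S$.

**Step 2c: random interventions.** For each $l$, with reference variable $a$, draw a batch in which every sample targets a new uniform $s$-subset of $\mathrm{Ch}_l\setminus\{a\}$. Let $\pi=s/(|\mathrm{Ch}_l|-1)$. Writing $\hat{\mathbb E}_l$ and $\hat{\mathbb E}_0$ for averages over this batch and over an observational one, set
$$\hat F_{kl}=\frac{\hat{\mathbb E}_0[x_ay_k]-\hat{\mathbb E}_l[x_ay_k]}{\pi\,\hat{\mathbb E}_0[x_ay_l]}\quad(k\ne l),\qquad \hat F_{ll}=1 .$$
Threshold the entries of $I-\hat F^{-1}$.

## 7 Discussion and future work

A constructive high-level model can be learned while the low-level model beneath it remains largely unknown. Allowing shared parents preserves identifiability but removes this advantage. In both classes, randomizing a handful of variables per sample does not change the minimax rate.

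The lower bounds extend to every larger model class, including nonlinear ones. The upper bounds use linearity, Gaussian noise and disjoint sets of children. We have not tracked the dependence on $m$ and $K$, and we have not tested the estimator numerically. Our results on interventions concern randomization at the natural scale of the variables, and experiments that choose the imposed values may behave differently.

## Appendix A. Proofs of the theoretical results

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\mathrm{TV}$ for total variation distance.

### A.1 Recovering the values of the factors

Let $\Sigma=\operatorname{Cov}(x)$ and $\Gamma=\operatorname{Cov}(z)$. Write $r_j=R_{jl}$ for $j\in\mathrm{Ch}_l$, and $r_j=0$ for a source.

Since $B$ is bounded and nilpotent, $F$ and $F^{-1}$ are bounded. Assumption 2 gives $|q_k|^2\le\sqrt K$ by Cauchy–Schwarz. Keeping only the rows of in-anchors gives $Q^\top\Omega Q\succeq cI$. As $z=FQ^\top\varepsilon$, we obtain
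$$cI\preceq\Gamma\preceq CI,\qquad g_j=\sigma_j^2FQ^\top e_j,\qquad\sum_j|g_j|^4\le C/n . \tag{2}$$
In particular $|g_j|\le Cn^{-1/4}$. By acyclicity, $(g_j)_l=0$ for $j\in\mathrm{Ch}_l$.

**Lemma 1 (Proxies).** Consider a model in $\mathcal A_n$ and $N\ge\log^2n$. With probability $1-o(1)$, Step 1 finds the sets $\mathrm{Ch}_l$. Moreover, after rescaling each factor by a number of absolute value in $[c,C]$, a new observational sample satisfies
$$y=z+\eta,\qquad\eta_l=\sum_{j\in\mathrm{Ch}_l}w_j\varepsilon_j,\qquad|w_j|\le C/n,\qquad\operatorname{Cov}(z,\eta)=O(\delta/\sqrt n).$$

*Proof.* The variables have bounded variances. By Bernstein's inequality and a union bound, all entries of $\hat\Sigma-\Sigma$ are $O(\sqrt{\log n/N})$ with probability $1-o(1)$. On this event, (2) gives
$$\hat\Sigma_{ij}=r_ir_j\Gamma_{kl}+O(\delta)\qquad(i\in\mathrm{Ch}_k,\ j\in\mathrm{Ch}_l,\ i\neq j).$$
Off-diagonal entries involving a source are $O(\delta)$. Since $\delta\to0$, the sources are found.

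If $k=l$, all the tested differences are $O(\delta)$. If $k\ne l$, choosing $a\in\mathrm{Ch}_k$ and $a'\in\mathrm{Ch}_l$ gives $r_ir_jr_ar_{a'}(\Gamma_{kk}\Gamma_{ll}-\Gamma_{kl}^2)+O(\delta)$, which is bounded away from zero. So the sets are correct.

Let $a,a'$ now be the reference variables of $\mathrm{Ch}_l$, and put $\lambda_l=r_a\Gamma_{ll}$. For the other $j\in\mathrm{Ch}_l$, the identity $\Sigma_{jj}=r_j^2\Gamma_{ll}+\sigma_j^2$ gives $\hat\sigma_j^2=\sigma_j^2+O(\delta)$. Thus
$$w_j=\frac{\lambda_lr_j}{n\sigma_j^2}+O(\delta/n).$$
The numbers $w_jr_j$ therefore have a common sign and are of order $1/n$. Their sum, which is the coefficient of $Z_l$ in $y_l$, is of order one. Finally,
$$\operatorname{Cov}(q_k^\top\varepsilon,\eta_l)=\sum_{j\in\mathrm{Ch}_l}Q_{jk}\sigma_j^2w_j=\frac{\lambda_l}n\big(B_{kl}+O(n^{-1/4})\big)+O\Big(\frac\delta n\sum_j|Q_{jk}|\Big)=O(\delta/\sqrt n).$$
Multiplying by $F$ gives the last claim. ∎

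In A.2 we condition on this event and use the rescaled factors. This only changes $K$ to another constant.

### A.2 Proof of the upper bounds in Theorems 1 and 3

By Assumption 3, estimating $B$ to a small constant accuracy recovers $G_H$. The upper bounds thus follow from Lemma 1 and the next three lemmas. Each step runs in time polynomial in $n$.

**Lemma 2 (Fourth moments).** On $\mathcal C_n$, Step 2a estimates $B$ to any fixed accuracy with probability at least $0.9$, once $N/n^{3/4}$ exceeds a large enough constant.

*Proof.* **Bias.** Let $\tilde g_j=\mathbb E\hat g_j$. For a source, $\tilde g_j=g_j$. For $j\in\mathrm{Ch}_l$, write $x_j=r_jy_l+\nu_j$ with $\nu_j=\varepsilon_j-r_j\eta_l$. Lemma 1 gives $\operatorname{Cov}(y,\nu_j)=g_j+O(\delta/\sqrt n)$, whose $l$-th coordinate is $O(\delta/\sqrt n)$. Hence
$$\tilde g_j=\operatorname{Cov}(y,\nu_j)-\frac{\operatorname{Cov}(y,y_l)\operatorname{Cov}(y_l,\nu_j)}{\operatorname{Var}(y_l)}=g_j+O(\delta/\sqrt n).$$
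By (2) and Hölder's inequality, $\sum_j|g_j|^3\le C/\sqrt n$. So
$$|\mathbb E\hat T-T|\le Cn\sum_j\big(|g_j|^3\delta/\sqrt n+\delta^4/n^2\big)\le C\delta .$$
We also have $\sum_j|\tilde g_j|^4\le C/n$. This implies $\sum_j|\tilde g_j|^2\le C$ and $\sum_j|\tilde g_j|^6\le Cn^{-3/2}$.

**Variance.** It suffices to treat each of the $m+1$ groups of variables separately. For the group $\mathrm{Ch}_l$, the matrix $V=\operatorname{Cov}(x_{\mathrm{Ch}_l}\mid y_l)$ satisfies $V\preceq\operatorname{Cov}(\nu)$, so
$$\|V\|\le2\|\Omega\|+2\operatorname{Var}(\eta_l)\sum_jr_j^2\le C.$$
Sample partial covariances given $y_l$ are scaled Wishart with $N-1$ degrees of freedom. For a fixed coordinate $k$, the vector $((\hat g_j)_k)_j$ therefore has covariance matrix with entries
$$\frac{\operatorname{Var}(y_k\mid y_l)V_{ij}+(\tilde g_i)_k(\tilde g_j)_k}{N-1}.$$
Call this matrix $\Lambda_k$. Then $\|\Lambda_k\|\le C/N$. The same bound holds for the sources, without conditioning.

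Fix an entry $(k_1,\dots,k_4)$ of $\hat T$. As the batches are independent, the contribution of one group has variance
$$n^2\sum_{\varnothing\ne I\subseteq\{1,2,3,4\}}u_I^\top\Big(\bigodot_{i\in I}\Lambda_{k_i}\Big)u_I,\qquad(u_I)_j=\prod_{i\notin I}(\tilde g_j)_{k_i},$$
where $\odot$ is the entrywise product. The operator norm is submultiplicative for this product. The variance is thus at most
$$Cn^2\sum_{h=1}^4N^{-h}\sum_j|\tilde g_j|^{8-2h}\le C\Big(\frac{\sqrt n}N+\frac n{N^2}+\frac{n^2}{N^3}+\frac{n^3}{N^4}\Big).$$
By Chebyshev's inequality, $|\hat T-T|$ is below any prescribed constant with probability $0.9$ when $N/n^{3/4}$ is large enough.

**Inversion.** Assumption 2 and Cauchy–Schwarz give $\kappa_k\in[c,C]$. The pairs $(B,\kappa)$ with $\kappa\in[c,C]^m$, and with $B$ of acyclic support and entries at most $C$ in absolute value, form a compact set independent of $n$. We claim that the continuous map $(B,\kappa)\mapsto T$ is injective on it.

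Since $F$ is invertible, the matrix slices of $T$ span $\{FDF^\top:D\text{ diagonal}\}$. The rank-one elements of this space are the multiples of the $f_kf_k^\top$. So $T$ determines the columns of $F$ up to order and scale. By acyclicity, only one ordering of these columns gives a diagonal without zeros, and $F_{kk}=1$ fixes the scales. This determines $B$, and then $\kappa$.

The inverse map is therefore uniformly continuous. Minimum distance over a fine enough grid, chosen independently of $n$, gives the required accuracy. ∎

**Lemma 3 (Partial correlations).** On $\mathcal A_n$, Step 2b with $N=2n$ recovers $G_H$ with probability $1-o(1)$.

*Proof.* Suppose that $S$ contains neither $k$ nor a descendant of $k$. Put $J=J(S)$ and $v=\operatorname{Var}(Z_k\mid x_J)$. If $S$ contains all parents of $k$ in $G_H$, then $v=0$.

Otherwise, let $l\notin S$ be a parent and put $\rho=Re_l$, which vanishes on $J$. For every $\beta$ supported on $J$, Cauchy–Schwarz gives
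$$B_{kl}^2=\big((q_k-\beta)^\top\rho\big)^2\le\operatorname{Var}(Z_k-\beta^\top x)\cdot\rho^\top\Sigma^{-1}\rho .$$
Since $(I-RQ^\top)x=\varepsilon$, we have $\rho^\top\Sigma^{-1}\rho=|\Omega^{-1/2}R(I-B)e_l|^2\le Cn$. Hence $v\ge c/n$.

By the proof of Lemma 1, each of $y_k',y_k''$ equals $Z_k$ times a coefficient of order one, plus a noise of variance $O(1/n)$. The two noises are independent of each other and of $(Z_k,x_J)$. The partial correlation is therefore zero in the first case, and at least $c$ in absolute value in the second.

Its sample version is distributed as an ordinary sample correlation from $N-|J|\ge n$ observations. There are at most $m2^m$ such pairs $(k,S)$, so all their tests are correct with probability $1-o(1)$. By induction, the set $S$ built by the learner is closed under taking parents. Only these tests are then used, and the output is $G_H$. ∎

**Lemma 4 (Random interventions).** On $\mathcal A_n$, Step 2c estimates $B$ to any fixed accuracy with probability at least $0.9$, once $Ns^2/n^2$ exceeds a large enough constant.

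*Proof.* Fix $k\ne l$ and a target set $J\subseteq\mathrm{Ch}_l\setminus\{a\}$. Let $\varepsilon_j'$ be the new draws. The intervention amounts to adding $h_j=\varepsilon_j'-\varepsilon_j-r_jZ_l$ to the noise of each $j\in J$. It leaves $Z_l$, $x_a$ and $\eta_k$ unchanged, and adds $\sum_{j\in J}(FQ^\top)_{kj}h_j$ to $y_k$.

Put $\gamma_j=(FQ^\top)_{kj}r_j$ for $j\in\mathrm{Ch}_l$. Then
$$\sum_j\gamma_j=(FB)_{kl}=F_{kl},\qquad\sum_j\gamma_j^2\le C,\qquad|\gamma_a|\le Cn^{-1/4}.$$
We have $\mathbb E[x_ah_j]=-\lambda_lr_j$ and $\mathbb E_0[x_ay_l]=\lambda_l$. Averaging over $J$ gives
$$\mathbb E_0[x_ay_k]-\mathbb E_l[x_ay_k]=\pi\lambda_l\big(F_{kl}+O(n^{-1/4})\big).$$

Given $J$, the pair $(x_a,y_k)$ is centered Gaussian, and $y_k$ has variance at most $C(1+(\sum_{j\in J}\gamma_j)^2)$. For sampling without replacement,
$$\mathbb E\Big(\sum_{j\in J}\gamma_j\Big)^2\le\pi^2\Big(\sum_{j\neq a}\gamma_j\Big)^2+\pi\sum_j\gamma_j^2\le C.$$
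All averaged products thus have bounded variance. Since $\pi\ge s/n$, with probability $0.9$ all entries of $\hat F-F$ are $O(n^{-1/4}+n/(s\sqrt N))$. As $F^{-1}$ is bounded, the claim for $B=I-F^{-1}$ follows. ∎

### A.3 Two comparison lemmas

Let $U$ be an $N\times p$ standard Gaussian matrix with $1\le N\le cp$, and let $H=UU^\top/p$. The singular values of an $N\times q$ standard Gaussian matrix with $N\le q$ lie within $\sqrt N+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). In particular, $H\succeq I/2$ except with probability $Ce^{-cp}$.

Draw independent uniform signs $b_j$ and standard Gaussians $\zeta_j$, and set
$$(t_1)_j=\zeta_j\sqrt{(1+b_j)/p},\qquad(t_2)_j=\zeta_j\sqrt{(1-b_j)/p}. \tag{3}$$
These vectors have disjoint supports. Let $\xi=(Ut_1,Ut_2)$. Given $U$, let $\xi^*=(\xi_1^*,\xi_2^*)$ consist of two independent $\mathcal N(0,H)$ vectors.

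**Lemma 5 (Hidden partition).**
$$\mathrm{TV}\big((U,\xi),(U,\xi^*)\big)\le C\Big(\frac{N^2}{p^{3/2}}+\frac Np\Big).$$
Moreover, for each $j$, the laws of $(U,\xi)$ given $b_j=1$ and given $b_j=-1$ are within $CN/p$ in total variation.

*Proof.* **Whitening.** Condition on $U$. Let $v_j=(UU^\top)^{-1/2}Ue_j$ and $P_{ij}=v_i^\top v_j$. Then $\sum_jv_jv_j^\top=I$, and $P$ is the orthogonal projection onto the row space of $U$. Define the block-diagonal matrices
$$M_j=\operatorname{diag}(v_jv_j^\top,-v_jv_j^\top),\qquad M(\theta)=\sum_j\theta_jM_j\quad(\theta\in\mathbb R^p).$$
Multiply both components of $\xi$ and of $\xi^*$ by $H^{-1/2}$. Then $\xi^*$ becomes standard Gaussian in $\mathbb R^{2N}$, and $\xi$ given $b$ becomes $\mathcal N(0,I+M(b))$.

Fix a measurable $h:\mathbb R^{2N}\to[0,1]$, and let $\psi(\theta)$ be its expectation under $\mathcal N(0,I+M(\theta))$. We must bound $|\mathbb E\psi(b)-\psi(0)|$ uniformly in $h$. We work on the convex set $\mathcal K=\{\theta:\|M(\theta)\|\le1/2\}$, and put
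$$\epsilon_U=\mathbb P(b\notin\mathcal K\mid U),\qquad\Delta^2=\sum_{i,j}P_{ij}^4 .$$

**Derivative bounds.** Let $\varphi_\Psi$ be the density of $\mathcal N(0,\Psi)$. Its derivative in $\Psi$ in the direction $M_j$ is $\frac12\langle\nabla^2\varphi_\Psi,M_j\rangle$. Thus, for $\theta\in\mathcal K$,
$$\partial_j^d\psi(\theta)=2^{-d}\int h\,\big\langle\nabla^{2d}\varphi_{I+M(\theta)},M_j^{\otimes d}\big\rangle .$$
For a tensor $W$ of order $k$, orthogonality of Hermite polynomials gives $\int\langle\nabla^k\varphi_I,W\rangle^2/\varphi_I\le k!\,|W|^2$. By a change of variables and Cauchy–Schwarz,
$$\int|\langle\nabla^k\varphi_\Psi,W\rangle|\le\sqrt{k!}\,2^{k/2}|W|\qquad\text{whenever }\Psi\succeq I/2 .$$
Since $\langle M_i,M_j\rangle=2P_{ij}^2$, for all real $a_j$ and all $\theta\in\mathcal K$ we obtain
$$\Big|\sum_ja_j\partial_j^d\psi(\theta)\Big|\le\sqrt{(2d)!}\,\Big(\sum_{i,j}a_ia_j(2P_{ij}^2)^d\Big)^{1/2}. \tag{4}$$
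This has two consequences. First, $|\partial_j^d\psi|\le CP_{jj}^d$ on $\mathcal K$ for $d\le4$. Second, as $|P_{ij}|\le1$, the left side of (4) is at most $C\Delta$ when $d\in\{2,3\}$ and all $|a_j|\le1$.

**Interpolation.** Let $\mathcal G$ be the event $b\in\mathcal K$. On it,
$$\psi(b)-\psi(0)=\int_0^1\sum_jb_j\,\partial_j\psi(tb)\,dt .$$
Let $b^j$ be $b$ with its $j$-th sign flipped, and let $\mathcal G_j$ be the event that both $b$ and $b^j$ lie in $\mathcal K$. This event is invariant under the flip. On it, the segment from $tb$ to $tb^j$ lies in $\mathcal K$. Symmetrization and Taylor expansion at $tb$ give
$$\begin{aligned}\mathbb E\big[1_{\mathcal G_j}b_j\partial_j\psi(tb)\big]&=\tfrac12\mathbb E\big[1_{\mathcal G_j}b_j\big(\partial_j\psi(tb)-\partial_j\psi(tb^j)\big)\big]\\&=\mathbb E\big[1_{\mathcal G_j}\big(t\,\partial_j^2\psi(tb)-t^2b_j\,\partial_j^3\psi(tb)\big)\big]+O(P_{jj}^4).\end{aligned}$$
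We have $\mathbb P(\mathcal G\setminus\mathcal G_j\mid U)\le\epsilon_U$. Replacing $\mathcal G_j$ by $\mathcal G$ in the first and last expressions therefore costs $O(P_{jj}\epsilon_U)$.

All derivatives are now evaluated at the same point $tb$, so we can sum over $j$ inside the expectation and apply (4). Using $\sum_jP_{jj}=N$, we get
$$|\mathbb E\psi(b)-\psi(0)|\le C(\Delta+\Delta^2+N\epsilon_U).$$
The term $\Delta^2$ can be dropped, because the left side is at most one.

**Averaging over $U$.** The projection $P$ is uniformly distributed with rank $N$. So $P_{jj}$ has the law $\mathrm{Beta}(N/2,(p-N)/2)$, which gives
$$\mathbb EP_{jj}^2\le3(N/p)^2,\qquad\mathbb EP_{jj}^4\le105(N/p)^4 .$$
Given $P_{jj}$, the vector $(P_{ij})_{i\ne j}$ is uniform on a sphere of squared radius $P_{jj}(1-P_{jj})$. Hence $\mathbb E\sum_{i\ne j}P_{ij}^4\le3\,\mathbb EP_{jj}^2/(p+1)$, and
$$\mathbb E\Delta^2\le105N^4/p^3+9N^2/p^2 .$$

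Next, let $U_\pm$ collect the columns of $U$ with $b_j=\pm1$. By Hoeffding's inequality and the singular value bound, the eigenvalues of both $U_\pm U_\pm^\top$ lie in $[0.4p,0.6p]$ except with probability $Ce^{-cp}$. In that case $\|M(b)\|\le0.2/0.8$. Thus $\mathbb E\epsilon_U\le Ce^{-cp}$, and the first claim follows.

For the second claim, $|\psi(b)-\psi(b^j)|\le CP_{jj}$ on $\mathcal G_j$. The distance given $U$ is therefore at most $CP_{jj}+2\epsilon_U$, and $\mathbb EP_{jj}=N/p$. ∎

The next lemma is a standard discrete form of Girsanov's formula. It lets us handle adaptive learners.

**Lemma 6 (Predictable shifts).** Let $\zeta\sim\mathcal N(0,H)$ for a fixed $H\succeq I/2$. Let $W_i=\zeta_i+d_i$, where $d_i$ is a function of $W_1,\dots,W_{i-1}$. Then $\mathrm{TV}(W,\zeta)\le(\mathbb E|d|^2)^{1/2}$.

*Proof.* Write $H=LL^\top$ with $L$ lower triangular. Given its earlier coordinates, the $i$-th coordinate of $L^{-1}W$ is Gaussian with variance one and mean $(L^{-1}d)_i$. By the chain rule, the relative entropy of $W$ with respect to $\zeta$ is $\frac12\mathbb E|L^{-1}d|^2\le\mathbb E|d|^2$. Pinsker's inequality concludes. ∎

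### A.4 Proof of the lower bounds in Theorems 1 and 3

**Common setup.** Let $p=\lfloor n/(2m+1)\rfloor$ and $N\le cp$. We complete Examples 1 and 2 with $m-2$ further factors. Each is $p^{-1/2}$ times the sum of its own $p$ sources, and has its own $p$ children with unit loadings. The remaining variables are isolated. This part is the same in all models below.

All noise variances are one. We may therefore realize an intervention on $X_j$ by setting $X_j=\varepsilon_j$, which has no effect on sources. If sample $i$ targets $s_i\le s$ variables of $D_1$, then in that sample
$$\bar x_{D_1}=Z_1+d_i,\qquad d_i=\bar\varepsilon_{D_1}-\frac{s_i}pZ_1 .$$
In all experiments below $\mathbb EZ_1^2\le4$, so
$$\mathbb E|d|^2\le C\big(N/n+Ns^2/n^2\big). \tag{5}$$

It suffices to give two priors with different high-level graphs, each with mass $1-o(1)$ on the class, whose data laws are within $1/4$ in total variation. The two success probabilities then sum to at most $5/4$, whereas a valid learner would achieve $3/2-o(1)$.

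**Constructive models.** The first prior is Example 1 with $t_1,t_2$ drawn as in (3). The second exchanges the roles of $(Z_1,D_1)$ and $(Z_2,D_2)$. By the law of large numbers, $|t_k|^2\to1$ and $p\sum_j(t_k)_j^4\to6$. Both priors thus have mass $1-o(1)$ on $\mathcal C_n$.

Let $U$ be the matrix of values of $x_A$. Under the first prior, the vectors of factor values across the samples are
$$Z_1=2\xi_1,\qquad Z_2=\tfrac12Z_1+\sqrt3\,W,\qquad W=\xi_2+\frac d{2\sqrt3}.$$
The data are a function of $(U,\xi)$ and of independent randomness, namely the other noises and the learner's random choices. By Lemma 5, replacing $\xi$ by $\xi^*$ changes their law by at most $C(N^2/n^{3/2}+N/n)$.

Now condition on $U$, on $\xi_1^*$ and on the independent randomness. The data are a function of $W$, and $d_i$ is a function of $W_1,\dots,W_{i-1}$. By Lemma 6, Jensen's inequality and (5), replacing $W$ by $\xi_2^*$ changes the law by at most $C(N/n+Ns^2/n^2)^{1/2}+Ce^{-cn}$.

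In the resulting experiment, $(Z_1,Z_2)$ given $U$ is centered Gaussian with covariance
$$\begin{pmatrix}4H&2H\\2H&4H\end{pmatrix},$$
and each untargeted variable of $D_l$ equals $Z_l$ plus independent noise. This description is symmetric in the two factors, so the second prior leads to the same experiment. The two original data laws are therefore within
$$C\Big(\frac{N^2}{n^{3/2}}+\sqrt{\frac Nn}+\frac{s\sqrt N}n\Big)+o(1).$$
This is below $1/4$ when $N\le c\min\{n^{3/4},n^2/s^2\}$.

**Anchored models.** In Example 2, take source blocks $A_1,A_2,A_3$ of size $p$. Let $\alpha_i=p^{-1/2}\sum_{j\in A_i}x_j$ for $i=1,2$, and let $\alpha_3=t^\top x_{A_3}$ with $t\sim\mathcal N(0,I/p)$.

The in-anchors of $Z_1$ are $A_1$ in the first model and $A_2$ in the second. In both, $A_3$ consists of in-anchors of $Z_2$. Both priors thus have mass $1-o(1)$ on $\mathcal A_n$, and only the second has a high-level edge.

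The first model has $Z_2=\alpha_2+\alpha_3$, and the second has $Z_2=\alpha_2+(\alpha_3+d)$. Let $U$ be the matrix of values of $x_{A_3}$. Given all noises and the learner's randomness, the vector of values of $\alpha_3$ is $\mathcal N(0,H)$. Lemma 6 and (5) bound the distance between the data laws by $C(N/n+Ns^2/n^2)^{1/2}+o(1)$. This is below $1/4$ when $N\le c\min\{n,n^2/s^2\}$. ∎

### A.5 Proof of Theorem 2

Use the first constructive prior of A.4. Then $j\in A$ is a parent of $Z_1$ exactly when $b_j=1$, almost surely. The data are generated from $(U,\xi)$ and independent randomness, by a rule that does not involve $b$, $t_1$ or $t_2$. The first item therefore follows from the second part of Lemma 5.

For the second item, reveal $b$, $U$ and $\xi$ to the learner. Let $p_+$ be the number of positive signs. Given $b$ and $U$, the vector $t_1$ has $p_+$ independent Gaussian coordinates of variance $2/p$, and is independent of $t_2$. The vector $\xi_1$ reveals at most $N$ linear functionals of it. Its posterior covariance thus has trace at least $2(p_+-N)/p$, whose expectation is $1-2N/p$. Since $q_1=2t_1$ and $\mathbb E|t_1|^2=1$, the claim follows. ∎

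### A.6 Faithfulness does not change the rates

**Lemma 7.** For a fixed graph $G$, the parameters whose distribution is faithful to $G_L$ are dense.

*Proof.* The independence of $X_i$ and $X_j$ given $x_J$ is the vanishing of $\det\Sigma_{J\cup i,\,J\cup j}$, a polynomial in the parameters. It suffices to show that this polynomial vanishes identically only if $J$ d-separates $i$ and $j$ in $G_L$. We follow the argument of Sullivant et al. (2010).

Form a doubled graph from a reversed copy of $G$, a copy of $G$, and an arc from the first copy of each *variable* to its second copy. With $\Lambda=(I-RQ^\top)^{-1}$, the Cauchy–Binet formula writes the minor as
$$\sum_{|Y|=|J|+1}\det\Lambda_{J\cup i,Y}\,\det\Lambda_{J\cup j,Y}\prod_{a\in Y}\sigma_a^2 .$$
Suppose that the doubled graph has $|J|+1$ vertex-disjoint paths from the first copy of $J\cup i$ to the second copy of $J\cup j$, crossing at a set $Y$. Each of the two determinants for this $Y$ is then a nonzero polynomial: put weight one on the corresponding paths and zero elsewhere. So the minor is a nonzero polynomial.

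If the minor vanishes identically, Menger's theorem therefore gives a cut of at most $|J|$ vertices. The cut must meet the $|J|$ disjoint arcs joining the two copies of the variables in $J$, so it contains no factor. It is then also a cut in the doubled graph of $G_L$. By Sullivant et al., the existence of such a cut of size at most $|J|$ is equivalent to d-separation. ∎

With $K$ large, all but $o(1)$ of the mass of the priors in A.4 satisfies the bounds of Assumptions 1–3 strictly. By Lemma 7, each such model is a limit of faithful models in the same class with the same graph. For fixed $n$ and $N$ there are finitely many target sets, each giving a nondegenerate Gaussian law. The success probability of a learner is therefore continuous in the parameters. A learner that succeeds with probability $3/4$ on all faithful models does so on these limits too, and the lower bounds of Theorems 1 and 3 are unchanged.
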